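# A Short Proof of a Corrected Regret Bound for Privacy-Masking Online Optimization over Time-Varying Unbalanced Digraphs

Claude

*Autonomous unpublished manuscript*

This paper revisits the theorem of Hu and Zhang that their differentially private online algorithm has expected regret at most $B_1+B_2(\varepsilon)\sqrt T$ over time-varying digraphs with row-stochastic weights. That theorem cannot be proved as stated, because it is false: we give a two-node example with linear regret. We then give a short, self-contained proof of a sharp correction. The published bound holds, with the published constants, after adding a multiple of a quantity $V_T$ that measures how the influence of the nodes drifts over time. A matching lower bound shows that this term is necessary on every network. Finally, a different private update is shown to achieve regret $O(\sqrt T)$ without any condition on the drift.

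## 1. Introduction

In online distributed optimization, the nodes of a network choose actions, observe private convex costs, and compete with the best fixed action for the total cost. The basic methods combine online gradient descent [2] with local averaging [3, 4]. On an unbalanced digraph, averaging favors some nodes over others. Push-sum [5] removes this bias, but it requires out-degrees.

For a fixed row-stochastic matrix, Mai and Abed [6] instead divide each subgradient by a running estimate of the node's entry in the Perron vector. Xiong et al. [7] obtained a private online method of this type, with regret $O(\sqrt T)$ on a fixed digraph by a doubling trick. Hu and Zhang [1, Theorem 2] asserted the same rate for time-varying matrices and the stepsize $1/\sqrt t$.

Several works point to a difficulty with time variation. Li et al. [8] proved that the method without rescaling can fail to converge under switching, and that it minimizes a weighted cost under periodic switching. Liang et al. [9] stressed that the weights to be estimated depend on future graphs. Du and Wai [10] observed that the recursion of [6] does not track a changing Perron vector. The obstruction is therefore known. Here we determine its effect on the regret of the algorithm in [1]. The contributions are as follows:

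- (i) We disprove [1, Theorem 2], using two nodes, constant linear costs and exact gradients (Section 5).
- (ii) We prove that the worst-case expected regret of the same algorithm lies between $\frac14GDV_T-O(\sqrt T)$ and $\omega GDV_T+O(\sqrt T)$, in the notation defined below (Theorems 1 and 2). When $V_T=0$, which includes every fixed weight matrix, we recover the published inequality with its constants (Corollary 1).
- (iii) We show that a relay form of dual averaging is private and has regret $O(\sqrt T)$ on all the networks considered, without using out-degrees (Theorem 3).

The upper bound follows from two short lemmas and one identity. It compares the nodes directly with each other and evaluates each cost where its subgradient is taken. This removes the averaged iterate, the centered matrices and most of the cross terms in [1, (18)–(47)]. No lemma of [1] is assumed, and the required facts about matrix products are proved.

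The individual tools are not new. The contraction coefficient is Dobrushin's [11], and [8] also uses it to bound disagreement. The positivity argument in Lemma 1 is standard [3]. Lemma 4 combines the one-step inequality of [4], weighted as in [1], with the summation of [2].

Section 2 sets up the problem, and Section 3 recalls the algorithm. Section 4 contains the main results, Section 5 the counterexample, and Section 6 the conclusion.

*Notation.* We write $[N]=\{1,\dots,N\}$, with $N\ge2$. The Euclidean norm is $\|\cdot\|$, and $\Pi_X$ is the Euclidean projection onto $X$, which is nonexpansive. A vector $n\sim\mathrm{Lap}(M)$ in $\mathbb R^d$ has independent Laplace coordinates of scale $M$, so $\mathbb En=0$ and $\mathbb E\|n\|^2=2dM^2$. For a tuple $v=(v_1,\dots,v_N)$ in a normed space, $\operatorname{osc}(v)$ is the largest distance between two entries, and $(Pv)_i=\sum_k[P]_{ik}v_k$. For random vectors, the norm used in $\operatorname{osc}$ is $\mathbb E\|\cdot\|$.

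## 2. Problem Formulation and Preliminaries

*2.1. Graph Theory.* In round $t$, the nodes communicate over a digraph $\mathcal G_t$ on $[N]$. The weight $[A_t]_{ij}$ is positive if $j=i$ or $j$ sends to $i$, and is zero otherwise.

**Assumption 1.** (a) The union of any $B$ consecutive graphs is strongly connected. (b) Each $A_t$ is row-stochastic, and its positive entries are at least a constant $a>0$.

The bound $a$ is left implicit in [1]. We use it only to show that the constants $K$ and $\omega$ below are finite.

Put $A_{s:t}=A_{t-1}\cdots A_s$ for $t>s$, and $A_{s:s}=I$. For a row-stochastic matrix $P$, define
$$\tau(P)=\frac12\max_{i,j}\sum_k\big|[P]_{ik}-[P]_{jk}\big|\le1,\qquad\text{and let}\qquad K=\sup_{s\ge1}\sum_{t\ge s}\tau(A_{s:t}).$$

*2.2. Differential Privacy.* Two cost sequences are adjacent if they differ in one local cost at one time. A method is $\varepsilon$-differentially private if passing to an adjacent sequence multiplies the probability of any event concerning its messages by at most $e^\varepsilon$ [12].

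As in the analysis of [1], the sensitivity $\Delta(t)$ is the largest mean $\ell_1$ change in the actions computed in round $t$ when one local cost is replaced and the received messages are held fixed.

*2.3. Problem Formulation.* Node $i$ plays $x_{i,t}\in X\subseteq\mathbb R^d$ and then gains access to $f_{i,t}$. The graphs, costs and initial actions are deterministic. With $f_t=\sum_if_{i,t}$, and $x^*$ a minimizer of $\sum_{t\le T}f_t$ on $X$, the expected regret of node $j$ is
$$\mathbb E[R_j(T)]=\sum_{t=1}^T\big(\mathbb Ef_t(x_{j,t})-f_t(x^*)\big).$$

**Assumption 2.** The set $X$ is nonempty, closed and convex, with diameter $D<\infty$. Each $f_{i,t}$ is convex and has, at every $x\in X$, a subgradient $\nabla f_{i,t}(x)$ of norm at most $G_i$. Let $G=\max_iG_i$.

In particular, every $f_{i,t}$ is $G$-Lipschitz on $X$. The bound of [1] contains $D^2$, so it has content only when $D<\infty$.

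## 3. Differentially Private Distributed Online Algorithm

The method of [1] is the following.

> **Algorithm 1.** Start from $x_{i,1}\in X$ and the unit vectors $w_{i,1}=e_i\in\mathbb R^N$. Let $\eta_t=1/\sqrt t$ and $M_t=\Delta(t)/\varepsilon$. In round $t$, node $i$ draws a fresh $n_{i,t}\sim\mathrm{Lap}(M_t)$, broadcasts $y_{i,t}=x_{i,t}+n_{i,t}$ and $w_{i,t}$, and computes
> $$z_{i,t}=\Pi_X\Big(\sum_k[A_t]_{ik}y_{k,t}\Big),\qquad x_{i,t+1}=\Pi_X\Big(z_{i,t}-\eta_t\frac{\tilde g_{i,t}}{w_{ii,t}}\Big),\qquad w_{i,t+1}=\sum_k[A_t]_{ik}w_{k,t}.$$
> Here $\tilde g_{i,t}=\nabla f_{i,t}(z_{i,t})+\delta_{i,t}$, and $w_{ii,t}$ is entry $i$ of $w_{i,t}$.

Thus $w_{ii,t}=[A_{1:t}]_{ii}$. As in [1, (10)], $\omega$ denotes any constant with $1/w_{ii,t}\le\omega$ for all $i,t$.

**Lemma 1.** *Under Assumption 1, the following hold.*

- *(a) $\operatorname{osc}(Pv)\le\tau(P)\operatorname{osc}(v)$ for every row-stochastic $P$.*
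- *(b) $K$ is finite, and a finite $\omega$ exists.*
- *(c) As $t\to\infty$, all rows of $A_{s:t}$ tend to one probability vector $\pi_s$. Moreover,*
$$\pi_s^\top=\pi_{s+1}^\top A_s,\qquad\sum_{t=1}^T\sum_i|w_{ii,t}-\pi_{i,1}|\le N\sqrt{KT}.\tag{1}$$

*Proof.* (a) The positive and negative parts of the difference of rows $i$ and $j$ have the same mass $\theta\le\tau(P)$. Hence $(Pv)_i-(Pv)_j$ is $\theta$ times a difference of two convex combinations of the $v_k$, and its norm is at most $\theta\operatorname{osc}(v)$. Taking $v$ to be the rows of a row-stochastic $P'$, with the norm $\frac12\|\cdot\|_1$, also gives $\tau(PP')\le\tau(P)\tau(P')$.

(b) Let $L=(N-1)B$ and $\beta=a^L$. The set $\{i:[A_{s:t}]_{ik}>0\}$ contains $k$ and never shrinks as $t$ grows. Until it equals $[N]$, it gains a node within every $B$ rounds, because some link leaves it. So all entries of $A_{s:s+L}$ are positive, and hence at least $\beta$. It follows that $\tau(A_{s:t})\le(1-\beta)^{\lfloor(t-s)/L\rfloor}$ and $K\le L/\beta$.

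For $t\le L+1$, we have $w_{ii,t}\ge a^{t-1}\ge\beta$. For larger $t$, it is a convex combination of entries of $A_{1:L+1}$. Thus $\omega=1/\beta$ is admissible.

(c) Since $A_{s:t+1}=A_tA_{s:t}$, the convex hulls of the rows of $A_{s:t}$ are nested. Their diameters tend to zero because $K<\infty$, so they shrink to a point $\pi_s$. Letting $t\to\infty$ in $A_{s:t}=A_{s+1:t}A_s$ gives the identity. As $\pi_1$ lies in the convex hull of the rows of $A_{1:t}$, we have $|w_{ii,t}-\pi_{i,1}|\le\tau(A_{1:t})$. Finally, $\sum_{t\le T}\tau(A_{1:t})\le\min\{K,T\}\le\sqrt{KT}$. $\square$

**Assumption 3.** The errors $\delta_{i,t}$ are independent of each other and of the Laplace noise, with $\mathbb E\delta_{i,t}=0$ and $\mathbb E\|\delta_{i,t}\|^2\le\nu_i^2$.

Consequently $\mathbb E\|\tilde g_{i,t}\|^2\le\widehat G^2$, where $\widehat G=\max_i(G_i+\nu_i)$.

*Remark 1.* Only a first moment is assumed in [1], but the second is used in [1, (34)]. A first moment alone does not suffice. Take $X=[-1,1]$ and $f_{i,t}(x)=\pm x$, with one common sign. Let $\tilde g_{i,t}=\pm1/p_t$ with probability $p_t=2^{-t-1}/N$, and $\tilde g_{i,t}=0$ otherwise. Then $\mathbb E\delta_{i,t}=0$ and $\mathbb E|\delta_{i,t}|\le2$. With probability at least $1/2$, all $\tilde g_{i,t}$ vanish. On that event the runs for the two signs coincide, and their regrets add up to $2NT$. Both regrets are always nonnegative, so one has expectation at least $NT/2$.

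## 4. Main Results

A step taken by node $i$ in round $t$ eventually enters every node's action with weight $\pi_{i,t+1}$. By (1), however, the divisor $w_{ii,t}$ estimates $\pi_{i,1}$. We therefore define the *drift*
$$V_T=\sum_{t=1}^T\|\pi_{t+1}-\pi_1\|_1 .$$
We also put $\sigma=2\sqrt2\,d\,\omega\widehat G/\varepsilon$, $c=\omega\widehat G+\sigma$, and $x_t=(x_{1,t},\dots,x_{N,t})$.

*4.1. Analysis of the Privacy Noise.* The regret analysis needs only the size of the noise, so we do not reexamine the privacy theorem of [1].

**Lemma 2.** *Under Assumptions 1–3, $\mathbb E\|n_{i,t}\|^2\le\sigma^2\eta_t^2$.*

*Proof.* With the messages fixed, replacing $f_{i,t}$ changes only $x_{i,t+1}$. The change is at most $\sqrt d\,\omega\eta_t\|\tilde g_{i,t}-\tilde g'_{i,t}\|$ in $\ell_1$. Hence $\Delta(t)\le2\sqrt d\,\omega\widehat G\eta_t$ and $2dM_t^2\le\sigma^2\eta_t^2$. $\square$

*4.2. Regret Analysis.* We use $\sum_{t\le T}\eta_t\le2\sqrt T$ throughout. The first lemma bounds the disagreement $Q_t=\max_{i,j}\mathbb E\|x_{j,t}-z_{i,t}\|$.

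**Lemma 3.** *Under Assumptions 1–3,*
$$\sum_{t=1}^TQ_t\le K\operatorname{osc}(x_1)+(4K+2)c\sqrt T .$$

*Proof.* The projection fixes $(A_tx_t)_i$ and $z_{i,t}$, since both lie in $X$. Therefore
$$\mathbb E\|z_{i,t}-(A_tx_t)_i\|\le\sigma\eta_t,\qquad\mathbb E\|x_{i,t+1}-z_{i,t}\|\le\omega\widehat G\eta_t .$$
Thus $Q_t\le c\eta_t+\operatorname{osc}(x_t)$, and $x_{t+1}=A_tx_t+\xi_t$ with $\operatorname{osc}(\xi_t)\le2c\eta_t$. Since $x_t=A_{1:t}x_1+\sum_{s<t}A_{s+1:t}\xi_s$, Lemma 1(a) gives
$$Q_t\le c\eta_t+\tau(A_{1:t})\operatorname{osc}(x_1)+2c\sum_{s<t}\tau(A_{s+1:t})\eta_s .$$
Sum over $t$ and use the definition of $K$. $\square$

The second lemma bounds the regret for the costs weighted by $\rho_{i,t}=\pi_{i,t+1}/w_{ii,t}$.

**Lemma 4.** *Under Assumptions 1–3, fix $u\in X$ and let $r_{i,t}=\mathbb Ef_{i,t}(z_{i,t})-f_{i,t}(u)$. Then*
$$\sum_{t=1}^T\sum_i\rho_{i,t}r_{i,t}\le\Big(\frac{D^2}2+c^2\Big)\sqrt T .$$

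*Proof.* Nonexpansiveness, convexity of $\|\cdot\|^2$ and the zero mean of the Laplace noise give
$$\mathbb E\|z_{i,t}-u\|^2\le\sum_k[A_t]_{ik}\mathbb E\|x_{k,t}-u\|^2+\sigma^2\eta_t^2 .$$
Nonexpansiveness, the zero mean of $\delta_{i,t}$ and the subgradient inequality give
$$\mathbb E\|x_{i,t+1}-u\|^2\le\mathbb E\|z_{i,t}-u\|^2-\frac{2\eta_t}{w_{ii,t}}r_{i,t}+\omega^2\widehat G^2\eta_t^2 .$$
Let $\Phi_t=\sum_i\pi_{i,t}\mathbb E\|x_{i,t}-u\|^2$. Combine the two inequalities, multiply by $\pi_{i,t+1}$, and sum over $i$. Since $\pi_{t+1}^\top A_t=\pi_t^\top$, we get
$$2\sum_i\rho_{i,t}r_{i,t}\le\sqrt t\,(\Phi_t-\Phi_{t+1})+c^2\eta_t .$$
Now sum over $t$. For any numbers $\Phi_t\in[0,D^2]$ and any $1\le s\le T$,
$$\sum_{t=s}^T\sqrt t\,(\Phi_t-\Phi_{t+1})\le\sqrt s\,\Phi_s+\sum_{t=s+1}^T(\sqrt t-\sqrt{t-1})\Phi_t\le D^2\sqrt T,\tag{2}$$
and the case $s=1$ completes the proof. $\square$

We can now prove the corrected theorem. Set
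$$C_1=NGK\operatorname{osc}(x_1),\qquad C_2=\frac{D^2}2+c^2+(4K+2)NGc+N\omega GD\sqrt K .$$

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies, for all $j$ and $T$,*
$$\mathbb E[R_j(T)]\le C_1+C_2\sqrt T+\omega GD\,V_T .$$

*Proof.* Take $u=x^*$ and write
$$\mathbb E[R_j(T)]=\sum_{t,i}\mathbb E\big[f_{i,t}(x_{j,t})-f_{i,t}(z_{i,t})\big]+\sum_{t,i}\rho_{i,t}r_{i,t}+\sum_{t,i}(1-\rho_{i,t})r_{i,t}.$$
The first sum is at most $NG\sum_tQ_t$, which Lemma 3 bounds. Lemma 4 bounds the second. In the third, $|r_{i,t}|\le GD$ and
$$|1-\rho_{i,t}|\le\omega\big(|w_{ii,t}-\pi_{i,1}|+|\pi_{i,1}-\pi_{i,t+1}|\big).$$
By (1), the third sum is at most $\omega GD(N\sqrt{KT}+V_T)$. $\square$

The same two lemmas show that the drift term is necessary.

**Theorem 2.** *Fix any network satisfying Assumption 1, any compact convex $X$ of diameter $D>0$, any $G_1=\dots=G_N=G>0$, and errors satisfying Assumption 3. There is a sequence of affine costs satisfying Assumption 2 for which Algorithm 1 has, for all $j$ and $T$,*
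$$\mathbb E[R_j(T)]\ge\tfrac14GD\,V_T-C_1-C_2\sqrt T .$$
*Hence Algorithm 1 has expected regret at most $O(\sqrt T)$ for every admissible cost sequence if and only if $V_T=O(\sqrt T)$.*

*Proof.* Choose $p,q\in X$ at distance $D$, and let $\ell(x)=\langle x-p,q-p\rangle/D$. This function is 1-Lipschitz, with $\ell(p)=0$ and $\ell(q)=D$. Let $s_t$ be the sign vector of $\pi_{t+1}-\pi_1$, and put
$$b_{i,t}=\frac G2\Big(s_{i,t}-\frac12(\pi_{t+1}+\pi_1)^\top s_t\Big),\qquad v_t=\frac G4\|\pi_{t+1}-\pi_1\|_1 .$$
Then $|b_{i,t}|\le G$, $\pi_{t+1}^\top b_t=v_t$ and $\pi_1^\top b_t=-v_t$. Take $f_{i,t}=w_{ii,t}b_{i,t}\ell$, whose gradient has norm at most $G$.

Apply Lemma 4 with $u=p$, where $\rho_{i,t}r_{i,t}=\pi_{i,t+1}b_{i,t}\mathbb E\ell(z_{i,t})$. Replacing each $z_{i,t}$ by $x_{j,t}$ gives
$$\sum_tv_t\,\mathbb E\ell(x_{j,t})\le\Big(\frac{D^2}2+c^2\Big)\sqrt T+G\sum_tQ_t .$$
On the other hand, $f_t=(\theta_t-v_t)\ell$, where $\theta_t=\sum_i(w_{ii,t}-\pi_{i,1})b_{i,t}$. By (1), $\sum_t|\theta_t|\le NG\sqrt{KT}$. Comparing with the fixed action $q$ yields
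$$\mathbb E[R_j(T)]\ge\sum_t(v_t-\theta_t)\big(D-\mathbb E\ell(x_{j,t})\big)\ge\tfrac14GDV_T-\sum_tv_t\,\mathbb E\ell(x_{j,t})-NGD\sqrt{KT}.$$
The last two displays and Lemma 3 prove the bound. The equivalence follows together with Theorem 1. $\square$

We next compare constants with [1]. That paper takes $\Gamma>0$ and $\gamma\in(0,1)$ with $|[A_{s:t}]_{ik}-\pi_{k,s}|\le\Gamma\gamma^{t-s}$ for all $t\ge s$, and uses $B_0=2\inf_{i,t}\rho_{i,t}$ and $\bar x_1=\sum_i\pi_{i,1}x_{i,1}$. Its Theorem 2 asserts that
$$\mathbb E[R_j(T)]\le B_1+B_2(\varepsilon)\sqrt T,\tag{3}$$
where, in our notation,
$$B_1=\frac{\Gamma G}{1-\gamma}\Big(N+\frac{2\omega}{B_0}\Big)\sum_i\|x_{i,1}-\bar x_1\|,$$
$$B_2(\varepsilon)=\frac{ND^2}{B_0}+\frac{2c^2}{B_0}+4G\widehat G\Big(N+\frac{2\omega}{B_0}\Big)\Big(\omega+\frac{N\Gamma\gamma}{1-\gamma}\Big)\Big(\omega+\frac{2\sqrt2\,d}\varepsilon\Big).$$

**Corollary 1.** *We have $C_1\le B_1$ and $C_2\le B_2(\varepsilon)$. Thus, under Assumptions 1–3, inequality (3) holds with $\omega GDV_T$ added. It holds as published if some probability vector $\mu$ satisfies $\mu^\top A_t=\mu^\top$ for all $t$.*

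*Proof.* Since $w_{ii,1}=1$ and $\min_i\pi_{i,2}\le1/N$, we have $2/B_0\ge N$. Since $\pi_{i,1}=\lim_tw_{ii,t}\ge1/\omega$ for all $i$, we have $\omega\ge N\ge2$. From $\tau(A_{s:t})\le\min\{1,N\Gamma\gamma^{t-s}\}$ we get
$$K\le\frac{N\Gamma}{1-\gamma},\qquad K+1\le\omega+\frac{N\Gamma\gamma}{1-\gamma}.$$
Together with $\operatorname{osc}(x_1)\le\sum_i\|x_{i,1}-\bar x_1\|$, these give $C_1\le B_1$.

The first two terms of $B_2(\varepsilon)$ are at least $D^2/2+ND^2/8$ and $c^2$, respectively. The third is at least
$$4NG(K+1)\big(c+\omega(\omega-1)\widehat G\big)\ge(4K+2)NGc+2NK\omega^2G^2 .$$
As $ND^2/8+2NK\omega^2G^2\ge N\omega GD\sqrt K$, we obtain $C_2\le B_2(\varepsilon)$.

Finally, $\mu^\top A_{s:t}=\mu^\top$ forces $\pi_s=\mu$ for all $s$, so $V_T=0$. $\square$

*Remark 2.* The faulty step in [1] is its inequality (38). It replaces the weights $\rho_{i,t}$ by their infimum, although they multiply local cost differences of either sign. The step is invalid even for a fixed matrix. In that case, and for doubly stochastic sequences, Corollary 1 shows that the conclusion is nevertheless true.

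*4.3. Removing the Drift.* By Theorem 2, a guarantee on all networks requires a different update. We record one, which is not needed for the results above. It is delayed dual averaging [13, 14], with the nodes contributing in cyclic order as in incremental methods [15]. Like Algorithm 1, it requires each node to know $N$ and its own index.

> **Algorithm 2.** Fix a common $x_0\in X$. Node $i$ stores a counter $k_i$ and vectors $S_i,U_i\in\mathbb R^d$, all initially zero. In round $t$ it does the following.
> 1. Play $x_{i,t}=\Pi_X(x_0-\eta_tS_i)$. Add $h_{i,t}=\nabla f_{i,t}(x_{i,t})+\delta_{i,t}+n_{i,t}$ to $U_i$, where $n_{i,t}\sim\mathrm{Lap}(2\sqrt d\,\widehat G/\varepsilon)$ is fresh.
> 2. If $k_i+1\equiv i\pmod N$, replace $(k_i,S_i,U_i)$ by $(k_i+1,S_i+U_i,0)$.
> 3. Broadcast $(k_i,S_i)$. Among this pair and those received, keep one with the largest counter.

**Theorem 3.** *Let $c_0=\widehat G(1+2\sqrt2\,d/\varepsilon)$ and $\Lambda=(N^2-1)B$. Under Assumptions 1–3, Algorithm 2 satisfies*
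$$\mathbb E[R_j(T)]\le\big(D^2/2+N^2c_0^2+6N^2\Lambda Gc_0\big)\sqrt T .$$
*If the laws of the $\delta_{i,t}$ do not depend on the costs, it is $\varepsilon$-differentially private.*

*Proof.* The pair with counter $k+1$ is created exactly once, from the pair with counter $k$. By the proof of Lemma 1(b), information reaches all nodes within $L=(N-1)B$ rounds, so the largest counter increases at least once in every $L$ rounds. Each $h_{i,s}$ therefore enters a pair within $NL$ rounds and reaches all nodes within $L$ more. At the start of round $t$, each $S_j$ is thus a sum of distinct terms $h_{i,s}$ with $s<t$, including all those with $s\le t-\Lambda$.

Let $h_t=\sum_ih_{i,t}$ and $\hat x_t=\Pi_X(x_0-\eta_t\sum_{s<t}h_s)$. Since $\mathbb E\|h_{i,s}\|^2\le c_0^2$, we get $\mathbb E\|x_{j,t}-\hat x_t\|\le N\Lambda c_0\eta_t$ for all $j$. Lipschitz continuity, the subgradient inequality at $x_{i,t}$ and the zero mean of the noises give
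$$\mathbb Ef_{i,t}(x_{j,t})-f_{i,t}(x^*)\le\mathbb E\langle h_{i,t},\hat x_t-x^*\rangle+3GN\Lambda c_0\eta_t .$$
The standard dual averaging inequality (see [16]) states that, for arbitrary vectors $h_t$, positive nonincreasing $\eta_t$ and $u\in X$, the points $\hat x_t$ satisfy
$$\sum_{t\le T}\langle h_t,\hat x_t-u\rangle\le\frac{\|u-x_0\|^2}{2\eta_T}+\frac12\sum_{t\le T}\eta_t\|h_t\|^2 .$$
Summing the preceding estimate over $i$ and $t$, and using $\mathbb E\|h_t\|^2\le N^2c_0^2$, proves the regret bound.

For privacy, condition on all the errors $\delta$. Given the vectors $h$ of earlier rounds, replacing $f_{i,t}$ shifts the Laplace law of $h_{i,t}$ by at most $2\sqrt d\,G$ in $\ell_1$, and changes no other conditional law. The joint density of these vectors therefore changes by a factor of at most $e^\varepsilon$. All messages are functions of them. $\square$

## 5. A Numerical Example

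The following counterexample to (3) can be checked by hand and does not rely on Theorems 1 and 2. Let $N=2$, $d=1$, $X=[0,1]$ and $\delta_{i,t}=0$, with any $\varepsilon>0$ and any initial actions. Take
$$f_{1,t}(x)=-3x,\qquad f_{2,t}(x)=2x,\qquad A_1=\begin{pmatrix}1&0\\ \frac12&\frac12\end{pmatrix},\qquad A_t=\begin{pmatrix}\frac12&\frac12\\ \frac12&\frac12\end{pmatrix}\quad(t\ge2).$$
These are the equal-neighbor weights of [1, (49)] on a complete graph that loses one link in the first round. All assumptions of [1] and of this paper hold, with $B=2$, $\omega=4$ and $B_0=1$. Since $f_t(x)=-x$, the best action is $x^*=1$.

For $t\ge3$, both rows of $A_{1:t}$ equal $(3/4,1/4)$, and both nodes compute the same point $z_t$. Hence
$$x_{1,t+1}=\Pi_X(z_t+4\eta_t),\qquad x_{2,t+1}=\Pi_X(z_t-8\eta_t).$$
Using $|\Pi_X(v)|\le|v|$, convexity of the square and Lemma 2, we obtain
$$\mathbb Ez_{t+1}^2\le\tfrac12\mathbb E\big[(z_t+4\eta_t)^2+(z_t-8\eta_t)^2\big]+\sigma^2\eta_t^2=\mathbb Ez_t^2-4\eta_t\mathbb Ez_t+(40+\sigma^2)\eta_t^2 .$$
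Dividing by $\eta_t$ and applying (2) with $s=3$ gives $4\sum_{t=3}^T\mathbb Ez_t\le(81+2\sigma^2)\sqrt T$. Since $x_{j,t+1}\le z_t+4\eta_t$ for $t\ge3$, both nodes have
$$\mathbb E[R_j(T)]=T-\sum_{t=1}^T\mathbb Ex_{j,t}\ \ge\ T-3-\Big(29+\frac{\sigma^2}2\Big)\sqrt T .$$
Thus $\mathbb E[R_j(T)]/T\to1$, and (3) fails for every choice of constants. In agreement with Section 4, we have $\pi_1=(3/4,1/4)$ and $\pi_t=(1/2,1/2)$ for $t\ge2$, so $V_T=T/2$.

## 6. Conclusion

The regret theorem of [1] is false for general time-varying row-stochastic weights, and one lost link is enough to break it. Two short estimates give the correct statement: the published bound holds after adding $\omega GDV_T$, and a term of order $V_T$ is unavoidable. Algorithm 1 therefore guarantees square-root regret exactly on the networks with $V_T=O(\sqrt T)$. On the remaining networks that rate is still attainable with privacy, by a different update.
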